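# A Short Convergence Proof for Random Search with a Learning Memory

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Devroye's convergence theorem for random search with a learning memory. The theorem is obtained under its original conditions on the exploration probabilities, resampling probabilities and sample sizes. Both modes of convergence are covered, for measurements that are noiseless, have generalized gaussian noise, or have noise with a uniformly bounded moment of order $t\ge2$. The proof attaches a weight to each entry of the memory and shows that the expected total weight grows by at most one per iteration. No symmetrization, maximal inequality or quoted concentration inequality beyond Markov's is needed.

## I. Introduction

Suppose that a function $Q$ is to be minimized from noisy measurements, with no assumption of continuity. A random search can save measurements by storing them and pooling them whenever it returns to a point. This complicates the analysis, because the data decide which averages are kept and which are extended.

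Devroye [1] proved that a large class of such procedures converges if the search explores and resamples often enough and the samples grow fast enough. Other schemes for noisy search are treated in [2]. Recently Zhou and Jiang [3] and Zhou and Spall [4] studied pooled averages in a different algorithm, which stores one point, uses an acceptance threshold, and assumes identically distributed subgaussian noise. Their results do not contain the theorem of [1], and the original proof is the only one known to me.

That proof controls a sample mean at all large sample sizes simultaneously. It first derives a maximal inequality from Lévy's symmetrization inequalities and dyadic blocking. It then sums the Fuk–Nagaev inequality [5], or a Bernstein-type bound, over the blocks, and transfers the result to the averages formed by the search. Bennett's inequality is used to count the exploration steps.

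The proof below works directly with the averages that the search holds. It rests on three observations.

(i) The larger of the true and the estimated value of the current point rises, in one iteration, by at most the error of the new estimate.

(ii) If each stored average is given a suitable exponential weight, the expected weight of the whole memory rises by at most one per iteration.

(iii) Large noise values contribute no more to a pooled average than to the worst batch in it. A first moment is therefore enough to control them.

The windows of iterations, and the events considered in them, come from [1]. Truncating before taking exponential moments is the classical device behind [5]. Exponential weights are standard for adaptively sampled means [6], and the sum in (ii) is a version of the Shiryaev–Roberts statistic of change detection (see [7]). The contribution here is to use (i)–(iii) in place of the estimates that are uniform in the sample size.

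## II. Problem Formulation

Let $B\subseteq\mathbb R^m$ be closed. A measurement $Y$ at $w\in B$ has distribution function $F_w$, depending measurably on $w$, and finite mean $Q(w)$, where $Q$ is Borel measurable. Its *noise* is $X=Y-Q(w)$, and $E_w$ denotes expectation under $F_w$. The family $\{F_w\}$ is the *environment*. As in [1], it is said to be

(i) *deterministic* if $X=0$ with probability one for every $w$;

(ii) *of type $\mathcal E_t$* if, for some $L<\infty$,
$$\sup_w E_w|X|^t\le L;\tag{1}$$

(iii) *generalized gaussian* if, for some finite $\sigma,L\ge0$,
$$\sup_w E_we^{\theta X}\le\exp\frac{\sigma^2\theta^2}{2(1-|\theta|L)}\qquad\text{whenever }|\theta|L<1.\tag{2}$$

Let $W$ have a distribution $G$ supported in $B$. The target of the search is
$$q_{\min}=\operatorname{ess\,inf}Q(W),$$
which may be $-\infty$. Thus $P\{Q(W)\le q\}>0$ for every real $q>q_{\min}$.

## III. The Optimization Procedure

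We recall the procedure of [1]. Its parameters are positive integers $\lambda_n$ and numbers $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$.

A *triple* $(w,y,N)$ records the average $y$ of $N$ measurements at $w$. After iteration $n$ the search holds a *base triple* $(W_n,Y_n,N_n)$ and a possibly empty *memory* of other triples. These triples are all at different points. Iteration $0$ draws $W_0^*$ from $G$ and makes $\lambda_0$ measurements there. The resulting triple is the first candidate and becomes the base triple, and the memory is empty. We set $Z_0=1$, $\alpha_0=1$ and $\beta_0=0$. Iteration $n\ge1$ has five steps.

1. *Selection.* Independently of the past, $Z_n$ takes the values $1,0,-1$ with probabilities $\alpha_n,\beta_n,1-\alpha_n-\beta_n$. If $Z_n=1$, then $W_n^*$ is a new independent draw from $G$. If $Z_n=0$, then $W_n^*=W_{n-1}$. If $Z_n=-1$, then $W_n^*\in B$ is chosen by an arbitrary rule, which may be randomized and may use the past.

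2. *Measurement.* A *batch* of $\lambda_n$ measurements at $W_n^*$ gives the *fresh triple* $(W_n^*,Y_n^*,\lambda_n)$. Let $\mathcal F_n$ be the $\sigma$-algebra of everything that precedes this batch, including $W_n^*$. Given $\mathcal F_n$, the measurements are independent with distribution function $F_{W_n^*}$.

3. *Merging.* If a triple $(W_n^*,y,N)$ is already held, the fresh triple may absorb it, giving
$$\Big(W_n^*,\ \frac{Ny+\lambda_nY_n^*}{N+\lambda_n},\ N+\lambda_n\Big).$$
Whether to merge is fixed in advance, once for the base triple and once for the memory. The *candidate* $(W_n^*,\tilde Y_n,\tilde N_n)$ is the merged triple if there is one, and the fresh triple otherwise. In particular, $\tilde N_n\ge\lambda_n$.

4. *Decision.* The candidate is *accepted* as the new base triple if
$$W_n^*=W_{n-1}\quad\text{or}\quad\tilde Y_n<Y_{n-1}.\tag{3}$$
Otherwise the base triple is unchanged.

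5. *Storage.* Any old triple at $W_n^*$ is discarded. If $W_n^*\ne W_{n-1}$, the loser in step 4 may be put in the memory. Any triples may then be deleted from the memory. These choices may be randomized and may use all available information.

## IV. Theorem of Convergence

Given integers $0\le b_n\le n$, write
$$I_n=\{b_n,\dots,n\},\qquad c_n=n-b_n+1,\qquad\Lambda_n=\min_{i\in I_n}\lambda_i .$$

**Theorem 1** (Devroye [1, Theorem 1]): Consider the procedure of section III. Suppose that, for some integers $0\le b_n\le n$,
$$\sum_{i\in I_n}\alpha_i\to\infty,\qquad\sum_{i\in I_n}\beta_i\to\infty,\tag{4}$$
and that one of the following holds.

(A) The environment is deterministic.

(B) The environment is generalized gaussian and
$$\Lambda_n/(c_n^2\log n)\to\infty.\tag{5}$$

(C) The environment is of type $\mathcal E_t$ for some $t\ge2$, condition (5) holds, and
$$\kappa_n:=nc_n^t/\Lambda_n^{t-1}\to0.\tag{6}$$

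Then
$$\max(Q(W_n),q_{\min})\to q_{\min}\quad\text{in probability.}$$
The convergence holds with probability one if (4) is strengthened to
$$\frac1{\log n}\sum_{i\in I_n}\alpha_i\to\infty,\qquad\frac1{\log n}\sum_{i\in I_n}\beta_i\to\infty,\tag{4'}$$
and, in case (C), condition (6) is strengthened to
$$\sum_n\kappa_n<\infty.\tag{6'}$$

*Proof:* See the Appendix.

*Remark 1:* In [1] the sequence $b_n$ is also required to be nondecreasing. This is not needed.

*Remark 2:* The inclusion (25) of [1] asks for a resampling and a good trial point in the same window, in either order. The order matters, however. Suppose that the base point enters the window with true value $1$ and estimate $-1$, and that all candidates in the window have exact estimates. A point of value $q_{\min}=0$ is then rejected. If the only resampling comes at the last step, $Q(W_n)=1$. The proof below closes this small gap by taking the resampling from the preceding window $I_{b_n}$.

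## V. Conclusion

Under the conditions of Theorem 1, convergence follows from a pathwise inequality, two expectation bounds, Markov's inequality and the Borel–Cantelli lemma. The argument also explains why the rules for managing the memory can be so free. Moving or deleting triples cannot raise the total weight. Merging does not raise the expected weight of an old triple, as long as the decision to merge is made before the new batch is seen.

## VI. Appendix

Denote the errors of the candidate and of the base triple by
$$\eta_i=\tilde Y_i-Q(W_i^*),\qquad\zeta_i=Y_i-Q(W_i).$$

**Lemma 1:** On every sample path, for $0\le s\le n$,
$$Q(W_n)\le Q(W_s^*)+|\zeta_s|+\sum_{i=s}^n|\eta_i|.$$

*Proof:* Let $R_i=\max(Y_i,Q(W_i))$. If candidate $i\ge1$ is rejected, then $R_i=R_{i-1}$. If it is accepted, then $R_i$ is the larger of $\tilde Y_i$ and $Q(W_i^*)$. These two numbers differ by $|\eta_i|$, and by (3) one of them is at most $R_{i-1}$. In both cases $R_i\le R_{i-1}+|\eta_i|$.

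Whether or not candidate $s$ is accepted, $Y_s\le\tilde Y_s$. Hence $R_s\le Y_s+|\zeta_s|\le Q(W_s^*)+|\eta_s|+|\zeta_s|$. Add the increments and use $Q(W_n)\le R_n$. ∎

For a Borel function $f$, let $\bar f_i$ be the average of $f(X)$ over the noises $X$ of the $\tilde N_i$ measurements in candidate $i$.

**Lemma 2:**

(a) If $E_we^{f(X)}\le1$ for all $w$, then $E\exp(\tilde N_i\bar f_i)\le i+1$.

(b) If $g\ge0$ and $E_wg(X)\le\mu$ for all $w$, then $E\max_{i\le n}\bar g_i\le(n+1)\mu$.

*Proof:* (a) Give each triple the weight $\prod e^{f(X)}$, the product being over its measurements. Merging multiplies weights. Let $\Phi_i$ be the total weight of the fresh triple of iteration $i$, the merged triple if any, and the unabsorbed triples carried over from iteration $i-1$. Set $\Phi_{-1}=0$. By steps 4 and 5, the triples carried over to iteration $i+1$ weigh at most $\Phi_i$ in all.

Let $\rho$ be the weight of the fresh triple and $v$ that of the absorbed triple, with $v=0$ if there is none. Then $0\le v\le\Phi_{i-1}$ and
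$$\Phi_i\le(\Phi_{i-1}-v)+\rho+v\rho .$$
Both $v$ and $\Phi_{i-1}$ are $\mathcal F_i$-measurable, and $E(\rho\mid\mathcal F_i)\le1$ by step 2. Therefore $E\Phi_i\le E\Phi_{i-1}+1$, and so $E\Phi_i\le i+1$. The weight $\exp(\tilde N_i\bar f_i)$ of the candidate is one of the terms of $\Phi_i$.

(b) Average $g(X)$ over each of the batches $0,\dots,n$. This gives $n+1$ nonnegative variables, each with mean at most $\mu$. Every $\bar g_i$ with $i\le n$ is a convex combination of them, hence at most their sum. ∎

**Lemma 3:** In cases (B) and (C), for each $\varepsilon>0$ and all large $n$,
$$P\Big\{\max_{i\in I_n}|\eta_i|>\varepsilon/c_n\Big\}\le 8/n^2+(24/\varepsilon)^tL\kappa_n ,\tag{7}$$
where the last term is omitted in case (B).

*Proof:* Put
$$\delta=\frac{\varepsilon}{3c_n},\qquad\theta=\frac{4\log n}{\Lambda_n\delta},\qquad a=\begin{cases}\infty&\text{in case (B),}\\ \Lambda_n\delta/8&\text{in case (C).}\end{cases}$$
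By (5), $\theta/\delta\to0$, and hence $\theta\to0$. We first check that, for large $n$,
$$\sup_wE_we^{\theta\min(X,a)}\le e^{\theta\delta}.\tag{8}$$
In case (B), the left side is eventually at most $e^{\sigma^2\theta^2}$ by (2), and this suffices. In case (C), $e^{\theta a}=\sqrt n$, so for all real $x$,
$$e^{\theta\min(x,a)}\le1+\theta x+\theta^2x^2+\sqrt n\,|\theta x|^t .$$
Indeed, for $\theta x\le1$ this follows from $e^u\le1+u+u^2$ $(u\le1)$, and for $\theta x>1$ the last term alone is large enough. Since $E_wX=0$ and $E_wX^2\le L^{2/t}$, the left side of (8) is at most $1+L^{2/t}\theta^2+L\sqrt n\,\theta^t$. This is $1+o(\theta\delta)$, because $\theta/\delta\to0$ and
$$\frac{\sqrt n\,\theta^{t}}{\theta\delta}=\Big(\frac3\varepsilon\Big)^t\kappa_n\frac{(4\log n)^{t-1}}{\sqrt n}\to0 .$$
So (8) holds in both cases.

Now take $f(x)=\theta(\min(x,a)-\delta)$ and $g(x)=(x-a)^+$, so that
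$$\eta_i=\delta+\bar f_i/\theta+\bar g_i .$$
If $i\in I_n$ and $\eta_i>3\delta$, then $\bar f_i>\theta\delta$ or $\bar g_i>\delta$. The first alternative implies $\exp(\tilde N_i\bar f_i)>n^4$, since $\tilde N_i\ge\Lambda_n$.

By (8), Lemma 2(a) applies to $f$. Lemma 2(b) applies with $\mu=0$ in case (B). In case (C) it applies with $\mu=L/a^{t-1}$, since $g(x)\le|x|^t/a^{t-1}$. Markov's inequality gives
$$P\Big\{\max_{i\in I_n}\eta_i>3\delta\Big\}\le\frac{(n+1)^2}{n^4}+\frac{(n+1)\mu}{\delta}.$$
Conditions (1) and (2) also hold for $-X$, so the functions $f(-x)$ and $g(-x)$ give the same bound for $-\eta_i$. Adding the two bounds and using $n+1\le2n$ yields (7). ∎

**Proof of Theorem 1:** Fix $\varepsilon>0$ and a real $q>q_{\min}$, and let $p=P\{Q(W)\le q\}>0$. Let $A_n$ be the event that

(i) $Q(W_s^*)\le q$ for some $s\in I_n$,

(ii) $Z_r=0$ for some $r\in I_n$, and

(iii) $\sum_{i\in I_n}|\eta_i|\le\varepsilon$.

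Whatever the past, iteration $i$ selects a point with $Q(W_i^*)\le q$ with conditional probability at least $p\alpha_i$. Thus (i) fails with probability at most $\prod_{i\in I_n}(1-p\alpha_i)\le\exp(-p\sum_{i\in I_n}\alpha_i)$. Likewise, (ii) fails with probability at most $\exp(-\sum_{i\in I_n}\beta_i)$. Both bounds tend to $0$ under (4), and are eventually below $n^{-2}$ under (4′). The failure of (iii) has probability $0$ in case (A), and is bounded by (7) otherwise.

Hence $P(A_n)\to1$. Under the primed conditions $\sum_nP(A_n^c)<\infty$, so by the Borel–Cantelli lemma, with probability one $A_n$ occurs for all large $n$.

In case (A) all errors vanish with probability one, and Lemma 1 gives $Q(W_n)\le q$ on $A_n$.

In cases (B) and (C) we have $\lambda_{b_n}\ge\Lambda_n\to\infty$, which forces $b_n\to\infty$. The two conclusions about $A_n$ therefore hold for $A_{b_n}\cap A_n$ as well. On this event, take $r\in I_{b_n}$ as in (ii) and $s\in I_n$ as in (i), so that $r\le b_n\le s$. Candidate $r$ is accepted by (3). The base triple at time $s$ is thus candidate $j$ for some $r\le j\le s$. Since $j\in I_{b_n}\cup I_n$, property (iii) gives $|\zeta_s|=|\eta_j|\le\varepsilon$. By Lemma 1,
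$$Q(W_n)\le q+2\varepsilon .\tag{9}$$

In every case, then, (9) holds with probability tending to one. Under the primed conditions, with probability one it holds for all large $n$. Letting $q\downarrow q_{\min}$ and $\varepsilon\downarrow0$ along sequences proves both assertions. ∎
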